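# How Much Does Centering Save on a Log-Concave Target?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centering the Gaussian draws of $K$ parallel Langevin chains removes all the noise from their average on a quadratic target. Elsewhere, the existing guarantee is perturbative and weakens with the dimension. We ask what log-concavity alone guarantees, in the limit of small steps and long burn-in. For a long time average, $K$ centered chains have no more trace variance than $2(K-1)$ independent chains, whatever the dimension and conditioning. On isotropic targets the same holds for every weighting of the saved steps. The factor two is sharp: on a logistic posterior with rare labels, no fixed Gaussian coupling does appreciably better. For an arbitrary covariance and arbitrary weights, eight centered chains are never worse than eight independent ones. The long-run guarantee turns out to be the sharp $H^{-1}$ thin-shell inequality of convex geometry. For general weights we extend that inequality, with the same constant, to every resolvent of the Langevin generator. The extension also places the trace variance of every such single-chain estimate between $1/10$ and $4$ times its value on the Gaussian target with the same covariance.

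## 1 Introduction

Suppose we run $K$ chains of the unadjusted Langevin algorithm (ULA) on a posterior $\pi\propto e^{-U}$. At each step we replace independent Gaussian vectors $\zeta_1,\ldots,\zeta_K$ by

$$\xi_i=\sqrt{\tfrac K{K-1}}\,(\zeta_i-\bar\zeta).$$

Farell [1] studies this centered construction. It preserves the law of each chain, and from a fixed start it makes the ensemble mean deterministic when $U$ is quadratic.

For an $m$-strongly convex, $L$-smooth potential with $\rho$-Lipschitz Hessian, [1, Theorem 3] guarantees a gain when $\rho^2dL/m^4\le1/32$. The logistic posteriors tested there have no global $m>0$, and local estimates miss the threshold by at least six orders of magnitude. For them, the available bound says only that centering multiplies the variance by at most $K/(K-1)$.

Could a sufficiently skewed, flat or high-dimensional convex potential make centering useless? We show that it cannot, if variance is summed over coordinates as in those experiments.

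**Contributions.** Theorem 1 bounds the centered-to-iid variance ratio on every smooth log-concave target, including those logistic posteriors (Table 1). Proposition 1 shows that the limiting ratio $1/2$ is optimal among all fixed Gaussian couplings. Proposition 2 identifies the variance that centering removes, which connects the question to the thin-shell theorem. Theorem 2 extends the sharp $H^{-1}$ thin-shell inequality to every time scale.

| Target | Estimate | Ratio at most | At $K=8$ |
|---|---|---|---|
| any [1] | any weights | $K/(K-1)$ | $8/7$ |
| log-concave | any weights | $\frac78K/(K-1)$ | $1$ |
| log-concave | long average | $\frac12K/(K-1)$ | $4/7$ |
| isotropic log-concave | any weights | $\frac12K/(K-1)$ | $4/7$ |

*Table 1: Trace variance of $K$ centered chains relative to $K$ independent chains.*

## 2 Background

### 2.1 The estimates and their variance ratio

Throughout, $U:\mathbb R^d\to\mathbb R$ is smooth and convex, its Hessian is bounded, and $e^{-U}$ is integrable. None of our bounds involves the size of the Hessian. Write $\Sigma$ for the covariance of $\pi$ and $\|\cdot\|$ for the Frobenius norm. All chains start at one deterministic point and follow

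$$X^{(i)}_{n+1}=X^{(i)}_n-\eta\nabla U(X^{(i)}_n)+\sqrt{2\eta}\,\xi^{(i)}_n .$$

The innovations are Gaussian and independent across steps, with covariance $C\otimes I_d$ across chains. As in [1], any correlation matrix $C$ is *admissible*. Centering gives $C_\star$, whose off-diagonal entries are $-1/(K-1)$.

A *weighting* $w$ is a nonzero finite signed measure on an interval $[0,T]$. After a burn-in of duration $b$, it produces the estimate

$$\widehat\theta=\int\bar X_{\lfloor(b+t)/\eta\rfloor}\,w(dt),\qquad \bar X_n=\frac1K\sum_iX_n^{(i)}.$$

A point mass gives the last draw. The uniform probability measure $w_T$ on $[0,T]$ gives a time average. We study

$$\mathcal R_C(w)=\limsup_{b\to\infty}\ \lim_{\eta\to0}\ \frac{\operatorname{tr}\operatorname{Cov}_C(\widehat\theta)}{\operatorname{tr}\operatorname{Cov}_{\rm iid}(\widehat\theta)} .$$

### 2.2 The spectral measure of the coordinates

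Translate $\pi$ to have mean zero. The operator $\mathcal A=-\Delta+\nabla U\cdot\nabla$ is self-adjoint on $L^2(\pi)$, with spectral projections $\mathsf E(d\lambda)$. Define a measure on $(0,\infty)$, with positive semidefinite matrices as values, by

$$\mu_{jk}(d\lambda)=\lambda\,\mathbb E_\pi[x_j\,\mathsf E(d\lambda)x_k],\qquad\langle f\rangle=\int f(\lambda)\,\mu(d\lambda).$$

Then $\langle1\rangle=I$ and $\langle\lambda^{-1}\rangle=\Sigma$. Put

$$\chi(s)=\langle(\lambda+s)^{-1}\rangle,\qquad S(\omega)=\operatorname{tr}\langle(\lambda^2+\omega^2)^{-1}\rangle,\qquad M=\langle\lambda^{-2}\rangle .$$

Thus $\operatorname{tr}M=\sum_j\|x_j\|^2_{H^{-1}(\pi)}$. On a Gaussian target, $\chi(s)$ equals $\Gamma_s:=\Sigma(I+s\Sigma)^{-1}$.

### 2.3 Related work

Craiu and Meng [2] obtain the sign of the antithetic covariance under monotonicity. Nüsken and Pavliotis [3] optimize couplings of diffusions through a Poisson equation. Our starting point is the variance factor for each Hermite degree in [1]. The formula for the degree-one part is an instance of the fluctuation–dissipation relation [4]. Its long-run limit is also the gain from an optimal linear control variate [5].

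Klartag and Lehec studied the spectral measure of the coordinates in [6]. In [7] they proved $\operatorname{tr}M=O(d)$ for log-concave laws with $\Sigma=I$, settling the thin-shell conjecture. Chen and Klartag [8, Theorem 1.4] obtained the sharp bound $2d$. Letwin's matrix form of the argument [9, Theorem 2.5] gives, for any covariance,

$$\operatorname{tr}M\le2\|\Sigma\|^2. \tag{1}$$

Both proofs use the Hessian of the moment map [10, 11], which Fathi [12] identified as a Stein kernel. We use their third-derivative calculation and Letwin's inequality. Our additional step is to truncate that Hessian spectrally. The truncated field is no longer a Stein kernel, but the calculation produces a spare term that controls the error.

## 3 Worst-case variance on log-concave targets

**Theorem 1 (Variance ratio under log-concavity).** *Let $K\ge2$.*

*(a) For every $T>0$,*

$$\mathcal R_{C_\star}(w_T)\le\frac K{K-1}\Big(\frac12+\frac{2\|\Sigma\|_{\rm op}}T\Big).$$

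*(b) For every weighting $w$,*

$$\mathcal R_{C_\star}(w)\le\frac K{K-1}\Big(1-\frac{(\operatorname{tr}\Sigma)^2}{2d\,\|\Sigma\|^2}\Big).$$

*This equals $K/(2(K-1))$ when $\Sigma$ is a multiple of the identity.*

*(c) For every weighting $w$, $\ \mathcal R_{C_\star}(w)\le\frac78\cdot\frac K{K-1}$.*

Sections 4 and 5 give the ingredients, and Appendix C assembles the proof. Could another correlation matrix guarantee more?

**Proposition 1 (One half is optimal).** *For every $K\ge2$, $d\ge1$ and $\varepsilon>0$ there is a target in our class, with $\Sigma$ a multiple of the identity, such that every admissible $C$ satisfies*

$$\liminf_{T\to\infty}\mathcal R_C(w_T)\ge\tfrac12-\varepsilon .$$

*Proof sketch.* Take the tempered logistic posterior with only an intercept, $U(\beta)=\log(1+e^\beta)-q\beta$, where $q$ is the fraction of positive labels. After rescaling, it approaches the exponential law as $q\to0$. Its time average is then driven by $\int X\,dW$. Half of $\mathbb EX^2$ comes from the mean of $X$, and centering cancels that half. Monotonicity prevents any $C$ from reducing the other half (Appendix D).

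For long averages, the best worst-case ratio over admissible $C$ therefore lies between $\frac12$ and $\frac12+\frac1{2(K-1)}$.

## 4 The variance that is linear in the noise

Centering deletes the first Hermite degree and, for large $K$, barely changes the others. How much of the variance has degree one? Write $\widehat w(\omega)=\int e^{-i\omega t}w(dt)$, and set

$$V(w)=\frac1\pi\int_{\mathbb R}|\widehat w|^2S(\omega)\,d\omega,\qquad V_1(w)=\frac1\pi\int_{\mathbb R}|\widehat w|^2\|\chi(i\omega)\|^2d\omega,\qquad\ell(w)=\frac{V_1(w)}{V(w)} .$$

**Proposition 2 (Linear fraction).** *As $\eta\to0$ and then $b\to\infty$, the trace variance of one chain's estimate tends to $V(w)$. Moreover,*

$$\Big(1-\frac1{(K-1)^2}\Big)(1-\ell(w))\le\mathcal R_{C_\star}(w)\le\frac K{K-1}(1-\ell(w)).$$

*Proof sketch.* The driving noise can be recovered from the path. Its covariance with the state can therefore be expressed through $\mu$ (Appendix A).

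For a long average only $\omega=0$ matters. Indeed, $T|\widehat w_T|^2/(2\pi)$ is the Fejér kernel, and $S(\omega)$ and $\chi(i\omega)$ are bounded and continuous. Hence

$$\lim_{T\to\infty}\ell(w_T)=\|\Sigma\|^2/\operatorname{tr}M. \tag{2}$$

So (1) is equivalent to the statement that a large centered ensemble at least halves the long-run trace variance.

For a scalar spectral measure, zero is the worst frequency. The next lemma can be read from Mori's memory-kernel representation [13]. Appendix A gives a direct proof.

**Lemma 1.** *Let $\lambda>0$ be a random variable with $\mathbb E\lambda^{-2}<\infty$, and let $z=(\lambda+i\omega)^{-1}$. Then*

$$\frac{|\mathbb Ez|^2}{\mathbb E|z|^2}\ge\frac{(\mathbb E\lambda^{-1})^2}{\mathbb E\lambda^{-2}} .$$

## 5 A thin-shell inequality at every time scale

Inequality (1) and Lemma 1 suffice for parts (a) and (b) of Theorem 1. They do not give (c). Both sides of (1) can be dominated by a few wide directions, while a short window draws most of its variance from many narrow ones. We need an inequality in which directions of variance above $1/s$ are capped.

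**Theorem 2 (Resolvent thin-shell inequality).** *For $s>0$, let*

$$v(s)=\operatorname{tr}\langle(\lambda+s)^{-2}\rangle=\sum_j\mathbb E_\pi|\nabla(s+\mathcal A)^{-1}x_j|^2 .$$

*Then*

$$v(s)\le2\|\Gamma_s\|^2,\qquad v(s)\le3\|\chi(s)\|^2,\qquad\|\Gamma_s\|^2\le5\|\chi(s)\|^2 .$$

Letting $s\to0$ in the first inequality recovers (1), so its constant is sharp.

*Proof sketch.* Rescale to $s=1$, and let $H$ be the Hessian of the moment map. We use $H(I+H)^{-1}$ as a test field in the variational formula for $\chi(1)$. Truncation introduces an error that is quadratic in the third derivatives of the moment potential. One differential inequality bounds both this error and the variance of the test field (Appendix B).

**Corollary 1 (Every frequency).** *For all real $\omega$, $S(\omega)\le8\|\chi(i\omega)\|^2$. If $V_{\rm G}(w)$ is the value of $V(w)$ for the target $N(0,\Sigma)$, then every weighting satisfies*

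$$\tfrac1{10}V_{\rm G}(w)\le V(w)\le4V_{\rm G}(w).$$

Appendix C gives the proof. The second statement does not involve coupling. The posterior covariance alone determines the equilibrium Monte Carlo error of the mean estimate, up to absolute constants, at every run length.

## 6 Limitations and conclusion

The results take the step size to zero and then the burn-in to infinity, and we give no rates for these limits. They complement [1, Theorem 3], which covers fixed steps and single projections near a quadratic. They are also worst-case bounds and do not predict the much larger gains measured there.

The sum over coordinates is needed. Take a planar target with $\Sigma=I$ and $\mathbb E[x_1^2x_2]=c\ne0$, such as a product of two identical skewed laws rotated by $45^\circ$. Stretch its first coordinate by $\Lambda$. Testing $x_2$ against $(x_1/\Lambda)^2$ gives $M_{22}\ge c^2\Lambda^2/4$. The derivation of (2), applied to $x_2$ alone, gives linear fraction $1/M_{22}$, which tends to zero.

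We have not determined the exact worst case at finite $K$, or whether $7/8$ in Theorem 1(c) can be replaced by $1/2$. For long averages and large ensembles the answer is exact: log-concavity guarantees a factor of two and no more.

## A The linear fraction

**Proof of Proposition 2.**

*Step 1 (small steps).* Realize the innovations as normalized increments of Brownian motions with correlation matrix $C$. Since $\nabla U$ is Lipschitz, each chain converges in $L^2$, uniformly on bounded time intervals, to the solution of $dX=-\nabla U(X)\,dt+\sqrt2\,dW$. Each limiting estimate $\theta_b=\int X_{b+t}\,w(dt)$ is the same functional of its own Brownian motion.

Let $v_r(b)$ be the energy of $\theta_b$ in the $r$th Wiener chaos, summed over coordinates. By Mehler's formula, as in [1, Theorem 2], the centered-to-iid ratio is

$$\frac{\sum_{r\ge1}v_r(b)\,[1+(-1)^r(K-1)^{1-r}]}{\sum_{r\ge1}v_r(b)} .$$

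The bracket is zero for $r=1$. For $r\ge2$ it lies between $1-(K-1)^{-2}$ and $K/(K-1)$. It remains to show that $\sum_rv_r(b)\to V(w)$ and $v_1(b)\to V_1(w)$.

*Step 2 (stationary process).* At stationarity, put

$$Q(t)=\mathbb E[X_tX_0^\top]=\langle\lambda^{-1}e^{-\lambda|t|}\rangle,\qquad R(t)=\langle e^{-\lambda t}\rangle\mathbf 1_{t>0}.$$

The Fourier transforms of $\operatorname{tr}Q$ and $R$ are $2S(\omega)$ and $\chi(i\omega)$. So $\theta=\int X_t\,w(dt)$ has trace variance $V(w)$.

Since $\nabla U=\mathcal Ax$, we have $\mathbb E[X_t\nabla U(X_r)^\top]=R(t-r)$ for $r<t$. For $r_0<r_1\le t$, substitute

$$\sqrt2(W_{r_1}-W_{r_0})=X_{r_1}-X_{r_0}+\int_{r_0}^{r_1}\nabla U(X_r)\,dr$$

and use $Q'=-R$ on $(0,\infty)$. This gives

$$\mathbb E[X_t(W_{r_1}-W_{r_0})^\top]=\sqrt2\int_{r_0}^{r_1}R(t-r)\,dr .$$

Increments after time $t$ are independent of $X_t$. The projection of $\theta$ on linear functionals of the noise is therefore $\int k(r)\,dW_r$, where

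$$k(r)=\sqrt2\int R(t-r)\,w(dt). \tag{3}$$

Plancherel's theorem gives $\int\|k\|^2=V_1(w)$.

*Step 3 (burn-in).* By convexity, two solutions driven by the same noise never move farther apart. Comparison with a stationary solution bounds $\mathbb E|X_b|^4$ uniformly in $b$. The law of $X_b$ converges to $\pi$ in total variation [14, Theorem 2.1], hence also in quadratic Wasserstein distance.

Fix $u>0$. Couple $X_{b-u}$ optimally with a draw from $\pi$, and use the same noise afterwards. The resulting stationary estimate differs from $\theta_b$ by $o(1)$ in $L^2$. Thus $\sum_rv_r(b)\to V(w)$, and the part of $v_1(b)$ due to noise after time $b-u$ tends to $\int_{-u}^\infty\|k\|^2$.

The rest of $v_1(b)$ is at most $\operatorname{tr}\operatorname{Cov}(\mathbb E[\theta_b\mid X_{b-u}])$. By the same coupling, this tends to

$$\operatorname{tr}\Big\langle\lambda^{-1}\Big(\int e^{-\lambda(u+t)}w(dt)\Big)^2\Big\rangle,$$

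which vanishes as $u\to\infty$ by dominated convergence. ∎

**Proof of Lemma 1.** Assume $\omega\ne0$. Put $Y=\lambda^{-1}/\mathbb E\lambda^{-1}$, $Z=z/\mathbb Ez$ and $D=Y-Z$. Both $\lambda Y$ and $(\lambda+i\omega)Z$ are constant, and $\mathbb ED=0$. Hence

$$\mathbb E[\lambda|D|^2]=\mathbb E[\lambda Y\bar D]-\mathbb E[\lambda Z\bar D]=i\omega\,\mathbb E[Z\bar D].$$

The left side is finite and real, so $\operatorname{Re}\mathbb E[Z\bar D]=0$. Therefore $\mathbb EY^2=\mathbb E|Z|^2+\mathbb E|D|^2\ge\mathbb E|Z|^2$, which is the claim. ∎

## B The resolvent inequality

Dilating $\pi$ by $\sqrt s$ replaces $\lambda$ by $\lambda/s$ and $\Sigma$ by $s\Sigma$. We may therefore take $s=1$. Write $\chi=\chi(1)$, $\Gamma=\Gamma_1$ and $v=v(1)$. The spectral theorem gives

$$a^\top\chi a=\inf_{g\in C_c^\infty}\big\{\mathbb E_\pi(a\cdot x-g)^2+\mathbb E_\pi|\nabla g|^2\big\}, \tag{4}$$

with minimizer $(1+\mathcal A)^{-1}(a\cdot x)$ in the form domain. Testing with $g=\Gamma a\cdot x$, which lies in that domain, shows $\chi\preceq\Gamma$.

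### B.1 Facts about the moment map

Call a centered law *regular* if it has density $e^{-\phi}$ on a bounded open convex set, with $\phi$ smooth and convex near the closure of that set. By [10, 11], there is a smooth convex $\psi$ on $\mathbb R^d$ whose gradient pushes the probability measure $e^{-\psi}dy$ to this law. The function $\psi$ tends to infinity at infinity, and $H=\nabla^2\psi$ is positive definite and bounded [11, Theorem 1.1].

In Sections B.1 and B.2, an unadorned $\mathbb E$ refers to $e^{-\psi}dy$. Integration by parts gives $\mathbb EH=\Sigma$. The operator

$$\mathcal Lf=\operatorname{tr}(H^{-1}\nabla^2f)-\nabla\phi(\nabla\psi)\cdot\nabla f$$

satisfies $\mathbb E[g\,\mathcal Lf]=-\mathbb E[\nabla g^\top H^{-1}\nabla f]$ when $f$ or $g$ has compact support. We use three known facts.

- Differentiating the Monge–Ampère equation twice gives, in the positive semidefinite order [8, Lemma 3.1],
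$$\mathcal LH+H\succeq\big(\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH)\big)_{i,j}. \tag{5}$$
- The Brascamp–Lieb inequality [15] gives $\operatorname{Var}f\le\mathbb E[\nabla f^\top H^{-1}\nabla f]$ for smooth bounded $f$.
- For every constant symmetric matrix $B$,
$$\mathbb E\operatorname{tr}(BHBH)\le2\operatorname{tr}(B\Sigma B\Sigma). \tag{6}$$

Inequality (6) is [9, Theorem 2.5] when $\Sigma=I$. The general case follows because the map $x\mapsto\Sigma^{1/2}x$ changes $H$ into $\Sigma^{1/2}H\Sigma^{1/2}$.

### B.2 The truncated Stein kernel

**Lemma 2.** *There are matrices $\Phi,N\succeq0$ and a number $F\ge\|\Phi\|$ such that*

*(i) $F^2+2\operatorname{tr}N\le2\|\Phi\|^2$;*

*(ii) $\chi\succeq(2\theta-\theta^2)\Phi-\theta^2N$ for every real $\theta$;*

*(iii) $\Phi\preceq\Gamma$ and $\operatorname{tr}(\Gamma-\Phi)+\operatorname{tr}(\Gamma\Phi)\le\sqrt2\,F\|\Gamma\|$.*

**Proof.** We first treat a regular law, reading (ii) as a bound on the expression in (4) for each $g$. Set

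$$G=(I+H)^{-1},\qquad P=HG=I-G,\qquad\Phi=\mathbb EP,\qquad F^2=\mathbb E\|P\|^2 .$$

Jensen's inequality gives $F\ge\|\Phi\|$.

*Step 1 (differential inequality).* At a given point, choose orthonormal coordinates in which $H=\operatorname{diag}(h_i)$. Put $u_i=h_i/(1+h_i)$ and $c_{ijk}=\psi_{ijk}^2/(h_ih_jh_k)$, where $\psi_{ijk}$ are the third derivatives. The weights $c_{ijk}$ are nonnegative and symmetric in all three indices. Define

$$D_1=\sum c_{ijk}\,u_iu_j(1-u_i)(1-u_j),\qquad D_2=\sum c_{ijk}\,u_iu_ju_k(1-u_j).$$

Consider the bounded function $\Psi=\operatorname{tr}f(H)$, where $f(h)=\log(1+h)+(1+h)^{-1}$. Then $f'(h_i)=u_i(1-u_i)$, and the divided differences of $f'$ are

$$f'[h_i,h_j]=(1-u_i)(1-u_j)(1-u_i-u_j).$$

The chain rule for trace functions, (5), and $f'(H)\succeq0$ give

$$\begin{aligned}\mathcal L\Psi&=\operatorname{tr}(f'(H)\,\mathcal LH)+\sum f'[h_i,h_j]\,\frac{\psi_{ijk}^2}{h_k}\\&\ge-\|P\|^2+\sum c_{ijk}\big[u_i^2+u_iu_j(1-u_i-u_j)\big].\end{aligned}$$

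By symmetry and the arithmetic–geometric mean inequality, we may replace $u_i^2$ by $u_iu_j$ in the last sum. That sum is therefore at least

$$2\sum c_{ijk}\,u_iu_j(1-u_j)=2D_1+2\sum c_{ijk}\,u_i^2u_j(1-u_j).$$

Symmetrizing in $i$ and $k$ now lets us replace $u_i^2$ by $u_iu_k$. We obtain

$$\mathcal L\Psi\ge2D_1+2D_2-\|P\|^2. \tag{7}$$

*Step 2 (integration).* Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. The cutoff $\beta_n=\beta(\psi/n)$ has compact support, and

$$\mathcal L\beta_n=n^{-1}\beta'(\psi/n)\,\mathcal L\psi+n^{-2}\beta''(\psi/n)\,\nabla\psi^\top H^{-1}\nabla\psi .$$

The function $\mathcal L\psi=d-\nabla\phi(\nabla\psi)\cdot\nabla\psi$ is bounded. Integration by parts gives

$$n^{-1}\,\mathbb E\big[|\beta''(\psi/n)|\,\nabla\psi^\top H^{-1}\nabla\psi\big]=\mathbb E\Big[\mathcal L\psi\int_{\psi/n}^\infty|\beta''|\Big]=O(1).$$

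So $\mathbb E|\mathcal L\beta_n|=O(1/n)$, and $\mathbb E[\beta_n\mathcal L\Psi]=\mathbb E[\Psi\mathcal L\beta_n]\to0$. Multiplying (7) by $\beta_n$ and applying Fatou's lemma yields

$$2\mathbb ED_1+2\mathbb ED_2\le F^2 .$$

Since $\partial_kP=G(\partial_kH)G$, we have $D_1=\sum_{i,j}\nabla P_{ij}^\top H^{-1}\nabla P_{ij}$. The Brascamp–Lieb inequality gives $F^2-\|\Phi\|^2\le\mathbb ED_1$. Therefore

$$F^2+2\mathbb ED_2\le2\|\Phi\|^2. \tag{8}$$

*Step 3 (truncation error).* For $a\in\mathbb R^d$, consider the vector field $Y=Ga$. Its Jacobian is $\nabla Y=-GJ$, where $J_{ik}=\sum_j\psi_{ijk}Y_j$ is symmetric. Thus

$$\operatorname{tr}((\nabla Y)^2)=\|G^{1/2}JG^{1/2}\|^2 .$$

This is a nonnegative quadratic form in $a$, with trace

$$\sum\psi_{ijk}^2(1-u_i)(1-u_k)(1-u_j)^2=D_2 .$$

Define $N$ by $a^\top Na=\mathbb E\operatorname{tr}((\nabla Y)^2)$. Then $N\succeq0$ and $\operatorname{tr}N=\mathbb ED_2$, so (8) is (i).

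*Step 4 (duality).* For a smooth compactly supported vector field $Z$, let $\delta Z=\nabla\psi\cdot Z-\operatorname{div}Z$. For smooth $k$, integration by parts gives

$$\mathbb E[k(\nabla\psi)\,\delta Z]=\mathbb E[\nabla k(\nabla\psi)\cdot HZ],\qquad\mathbb E(\delta Z)^2=\mathbb E[Z^\top HZ]+\mathbb E\operatorname{tr}((\nabla Z)^2).$$

Take $k=a\cdot x-g$, and evaluate $k$ and $\nabla g$ at $\nabla\psi$. Adding the inequalities $k^2\ge2k\,\delta Z-(\delta Z)^2$ and $|\nabla g|^2\ge2\nabla g\cdot HZ-|HZ|^2$ gives

$$\mathbb E_\pi(a\cdot x-g)^2+\mathbb E_\pi|\nabla g|^2\ge\mathbb E\big[2a^\top HZ-Z^\top(H+H^2)Z-\operatorname{tr}((\nabla Z)^2)\big].$$

Use $Z=\theta\zeta Y$ with the Euclidean cutoff $\zeta(y)=\beta(|y|/n)$. We have

$$\operatorname{tr}((\nabla(\zeta Y))^2)=\zeta^2\operatorname{tr}((\nabla Y)^2)+2\zeta\,\nabla\zeta^\top(\nabla Y)Y+(Y\cdot\nabla\zeta)^2 .$$

Here $|Y|\le|a|$ and $|\nabla\zeta|=O(1/n)$. Also $|(\nabla Y)Y|=|GJGa|\le|a|\,\|G^{1/2}JG^{1/2}\|$, which is integrable by Step 3. The last two terms therefore vanish in the limit. Since $G(H+H^2)G=P$, we conclude that

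$$\mathbb E_\pi(a\cdot x-g)^2+\mathbb E_\pi|\nabla g|^2\ge a^\top\big[(2\theta-\theta^2)\Phi-\theta^2N\big]a. \tag{9}$$

*Step 5 (comparison with the covariance).* Operator convexity of the inverse gives $\Phi\preceq\Gamma$. Let $B=(I+\Sigma)^{-1}$, so that $B\Sigma=\Gamma$. The resolvent identity reads $\Gamma-P=G-B=B(\Sigma-H)(I-P)$. Taking expectations,

$$\Gamma-\Phi=\mathbb E[BHP]-\Gamma\Phi .$$

Because $P$ commutes with $H$,

$$\operatorname{tr}(BHP)=\operatorname{tr}(H^{1/2}BH^{1/2}P)\le\operatorname{tr}(BHBH)^{1/2}\|P\| .$$

Cauchy–Schwarz and (6) bound its expectation by $\sqrt2\,\|\Gamma\|F$. This is (iii).

*Step 6 (approximation).* For our target $\pi$, condition on a ball of radius $n$ and recenter. These laws are regular and converge to $\pi$ together with their second moments. Their $\Phi$, $N$ and $F$ are bounded, by $0\preceq\Phi\preceq I$ and (i), so they converge along a subsequence. The inequality $F\ge\|\Phi\|$, statements (i) and (iii), and (9) for each fixed $g$ all pass to the limit. Then (4) gives (ii). ∎

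### B.3 Proof of Theorem 2

Let $e$ be a unit eigenvector of $\Sigma$ with eigenvalue $\sigma$. Put $g=\sigma/(1+\sigma)$ and $r=(1+\lambda)^{-1}$. Then

$$(r-g)^2\le(1+\lambda^{-1})(r-g)^2=(1-g)^2\lambda^{-1}+g^2-r .$$

Against the probability measure $e^\top\mu e$, the right side integrates to $g-e^\top\chi e$. Summing over an eigenbasis gives

$$v\le\operatorname{tr}(\Gamma-\chi)+2\operatorname{tr}(\Gamma\chi)-\|\Gamma\|^2. \tag{10}$$

Write $p=\|\Phi\|$ and $\gamma=\|\Gamma\|$. Parts (i) and (iii) of Lemma 2 force $p>0$, so we can write $\operatorname{tr}N=\tau p^2$. By (i) and $F\ge p$,

$$F^2\le2(1-\tau)p^2,\qquad0\le\tau\le\tfrac12 .$$

Part (ii) with $\theta=1$, followed by (iii), gives

$$\operatorname{tr}(\Gamma-\chi)\le\sqrt2F\gamma-\operatorname{tr}(\Gamma\Phi)+\tau p^2. \tag{11}$$

Part (ii) with $\theta=1/(1+\tau)$, together with $\operatorname{tr}(\Phi N)\le\operatorname{tr}N$, gives

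$$\operatorname{tr}(\Phi\chi)\ge\frac{p^2}{1+\tau},\qquad\text{hence}\qquad p\le(1+\tau)\|\chi\|. \tag{12}$$

*First inequality.* Since $\operatorname{tr}(\Gamma\Phi)\ge p^2$, the right side of (11) is at most $\sqrt2F\gamma-F^2/2\le\gamma^2$. Then (10) gives $v\le2\operatorname{tr}(\Gamma\chi)\le2\gamma^2$.

*Second inequality.* Put $E=\|\chi-\Phi/2\|$. By (10), (11) and Cauchy–Schwarz,

$$v\le\tau p^2+2\gamma\Big(\frac F{\sqrt2}+E\Big)-\gamma^2\le\tau p^2+\Big(\frac F{\sqrt2}+E\Big)^2\le\tau p^2+\frac34F^2+3E^2 .$$

Expanding $E^2$ and using (12), we get

$$v\le3\|\chi\|^2+p^2\Big(\frac94-\frac\tau2-\frac3{1+\tau}\Big).$$

The last bracket increases on $[0,\frac12]$ and vanishes at $\frac12$.

*Third inequality.* Since $\Gamma\preceq I$ and $\Gamma-\Phi\succeq0$, we have $\gamma^2-\operatorname{tr}(\Gamma\Phi)\le\operatorname{tr}(\Gamma-\Phi)$. Part (iii) gives $\gamma\le\sqrt2F$. Hence, by (12),

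$$\gamma^2\le4(1-\tau)(1+\tau)^2\|\chi\|^2\le\tfrac{128}{27}\|\chi\|^2\le5\|\chi\|^2 .\qquad∎$$

## C From resolvents to time weights

**Proof of Corollary 1.** The case $\omega=0$ follows from (1). For $\omega\ne0$, symmetry and dilation reduce to $\omega=1$.

The measure $\mathsf m(d\lambda,d\lambda')=\operatorname{tr}[\mu(d\lambda)\mu(d\lambda')]$ is nonnegative, and both its marginals equal $\operatorname{tr}\mu$. For real bounded $f$,

$$\|\langle f\rangle\|^2=\iint f(\lambda)f(\lambda')\,d\mathsf m\le\operatorname{tr}\langle f^2\rangle. \tag{13}$$

Use the variable $t=(1-\lambda)/(1+\lambda)\in(-1,1)$, and put

$$r(t)=\frac{1+t}2=\frac1{1+\lambda},\qquad A(t)=\frac{1+t}{1+t^2}=\frac{1+\lambda}{1+\lambda^2},\qquad e(t)=\frac{t^2(1+t)^2}{2(1+t^2)}=2r^2-\frac1{1+\lambda^2}.$$

Then $S(1)=2v-\operatorname{tr}\langle e\rangle$ and $2\|\chi(i)\|^2=\|\langle A\rangle\|^2+\|\langle tA\rangle\|^2$. We claim that for $\alpha,\beta\in(-1,1)$,

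$$6\,r(\alpha)r(\beta)\le(4+\alpha\beta)A(\alpha)A(\beta)+\tfrac12\big(e(\alpha)+e(\beta)\big). \tag{14}$$

Using $v\le3\|\langle r\rangle\|^2$ from Theorem 2, and integrating (14) against $\mathsf m$, gives

$$S(1)\le6\|\langle r\rangle\|^2-\operatorname{tr}\langle e\rangle\le4\|\langle A\rangle\|^2+\|\langle tA\rangle\|^2\le8\|\chi(i)\|^2 .$$

To prove (14), multiply by $2/(A(\alpha)A(\beta))$. It becomes

$$3(1+\alpha^2)(1+\beta^2)\le8+2\alpha\beta+J,$$

where

$$J=\frac12\Big[\alpha^2(1+\beta^2)\frac{1+\alpha}{1+\beta}+\beta^2(1+\alpha^2)\frac{1+\beta}{1+\alpha}\Big].$$

Put $n=|\alpha\beta|$. Since $(1+\alpha^2)(1+\beta^2)\le2+2n^2$, it suffices to show $J\ge6n^2-2\alpha\beta-2$.

If $\alpha\beta\ge0$, the arithmetic–geometric mean inequality gives $J\ge n(1+n)\ge2n^2\ge6n^2-2n-2$.

Otherwise we may assume $\alpha=-c<0<\beta$. From $1+c^2\ge2c$ and $1/(1-c)\ge4c$, the second term of $J$ is at least $4n^2(1+\beta)\ge4n^2(1+n)$. Finally,

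$$4n^2(1+n)-(6n^2+2n-2)=2n^3+2(1-n)(1-n^2)\ge0 .$$

This proves (14).

For the Gaussian comparison, note that $r^2\le(1+\lambda^2)^{-1}\le2r^2$. Thus $v\le S(1)\le2v$, and for the Gaussian target $\gamma^2\le S_{\rm G}(1)\le2\gamma^2$. Theorem 2 and (13) give $\gamma^2/5\le\|\chi\|^2\le v\le2\gamma^2$. Hence $S_{\rm G}/10\le S\le4S_{\rm G}$ at every nonzero frequency. Integrate against $|\widehat w|^2$. ∎

**Proof of Theorem 1.** By Proposition 2, it suffices to bound $\ell$ from below.

(a) For $0\le r\le T$, formula (3) gives $k(r)=\frac{\sqrt2}T(\Sigma-Q(T-r))$. Since $Q\succeq0$ and $\int_0^\infty Q=M$,

$$V_1(w_T)\ge\frac2T\Big(\|\Sigma\|^2-\frac{2\|\Sigma\|_{\rm op}\operatorname{tr}M}T\Big),\qquad V(w_T)=\frac2T\int_0^T\Big(1-\frac tT\Big)\operatorname{tr}Q(t)\,dt\le\frac{2\operatorname{tr}M}T .$$

By (1), $\ell(w_T)\ge\frac12-2\|\Sigma\|_{\rm op}/T$.

(b) Apply Lemma 1 to the probability measure $d^{-1}\operatorname{tr}\mu$. With (1), it gives, for every $\omega$,

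$$\frac{\|\chi(i\omega)\|^2}{S(\omega)}\ge\frac{|\operatorname{tr}\chi(i\omega)|^2}{d\,S(\omega)}\ge\frac{(\operatorname{tr}\Sigma)^2}{d\operatorname{tr}M}\ge\frac{(\operatorname{tr}\Sigma)^2}{2d\,\|\Sigma\|^2}.$$

The same lower bound follows for $\ell(w)$.

(c) Corollary 1 gives $\ell(w)\ge1/8$. ∎

## D The logistic example

**Proof of Proposition 1.** Taking products leaves the ratio unchanged, so let $d=1$. In the variable $x=-\beta/q$, the logistic potential is

$$U(x)=x+\log(1+e^{-x/q}),\qquad0<q\le\tfrac12 .$$

Here we do not translate the target. Write $m$ and $\sigma^2$ for its mean and variance. As $q\to0$, its moments converge to those of the standard exponential law, so $m\to1$ and $\sigma^2\to1$.

Define

$$f(x)=x-m-(xU'(x)-1)=1-m+\frac{x/q}{1+e^{x/q}} .$$

This function is Lipschitz and has mean zero under $\pi$. Substituting $x=qz$ shows that the last fraction has second moment $O(q)$. Hence $\|f\|_{L^2(\pi)}\to0$.

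A log-concave law on the line has Poincaré constant at most $12\sigma^2$ [16]. At stationarity, therefore,

$$\frac1T\,\mathbb E\Big(\int_0^Tf(X_t)\,dt\Big)^2\le24\sigma^2\|f\|^2_{L^2(\pi)}=:\epsilon_q^2,\qquad\epsilon_q\to0 .$$

For each limiting diffusion, Itô's formula applied to $x^2/2$ gives

$$\frac1{\sqrt T}\int_b^{b+T}(X^{(i)}_t-m)\,dt=Z_i+\frac1{\sqrt T}\int_b^{b+T}f(X_t^{(i)})\,dt+\frac{(X^{(i)}_b)^2-(X^{(i)}_{b+T})^2}{2\sqrt T},$$

where $Z_i=\sqrt{2/T}\int_b^{b+T}X^{(i)}_t\,dW^{(i)}_t$. Let $b\to\infty$, using Step 3 of Appendix A, and then let $T\to\infty$. In this limit the last two terms together have $L^2$ norm at most $\epsilon_q$.

For small $\eta$, a ULA state is a nondecreasing Lipschitz function $h$ of its innovations. If two innovation histories have correlation $c$, Gaussian interpolation writes the covariance of the states as $\int_0^c\mathbb E_s[\nabla h(\xi)\cdot\nabla h(\xi')]\,ds$, where $\mathbb E_s$ uses correlation $s$. This has the sign of $c$. Letting $\eta\to0$ gives

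$$C_{ij}\operatorname{Cov}(X^{(i)}_t,X^{(j)}_t)\ge0 .$$

Since also $\mathbf1^\top C\mathbf1\ge0$,

$$\operatorname{Var}\Big(\sum_iZ_i\Big)=\frac2T\int_b^{b+T}\sum_{i,j}C_{ij}\Big[(\mathbb EX_t^{(1)})^2+\operatorname{Cov}(X_t^{(i)},X_t^{(j)})\Big]dt\ge\frac{2K}T\int_b^{b+T}\operatorname{Var}X^{(1)}_t\,dt .$$

As $b\to\infty$, the right side tends to $2K\sigma^2$, while $\operatorname{Var}Z_1\to2(\sigma^2+m^2)$. For $q$ small enough that the numerator below is positive, the triangle inequality for standard deviations gives

$$\liminf_{T\to\infty}\mathcal R_C(w_T)\ge\left(\frac{\sqrt{2\sigma^2}-\sqrt K\,\epsilon_q}{\sqrt{2(\sigma^2+m^2)}+\epsilon_q}\right)^2 .$$

This bound does not depend on $C$, and it tends to $1/2$ as $q\to0$. ∎
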